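# A $(3+\varepsilon)$-Approximation for $k$-Clustering under Regular Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In minimum-norm $k$-clustering we open $k$ facilities so as to minimize a monotone symmetric norm of the vector of connection costs. Chakrabarty and Swamy gave a polynomial-time approximation with a large constant ratio, and the ratio $5+\varepsilon$ for ordered norms.

We give a randomized polynomial-time $(3+\varepsilon)$-approximation that opens at most $k$ facilities, for every $q$-regular norm with $q$ fixed. A norm is $q$-regular if taking $m$ disjoint copies of a vector multiplies its norm by at least $m^{1/q}/q$. For $p\le q$, this class contains the $\ell_p$ and weak $\ell_p$ norms. It is closed under arbitrary sums and maxima, but it excludes $\ell_\infty$. Unless $\mathsf P=\mathsf{NP}$, no constant below $3$ works for all $q$.

For arbitrary monotone symmetric norms we obtain the same ratio in polynomial time with $(1+\varepsilon)k$ facilities. With $k$ facilities, we obtain it in time $2^{O_\varepsilon(k)}$ times a polynomial.

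## 1 Introduction

An instance of *minimum-norm $k$-clustering* consists of a set $D$ of $n$ clients, a set $\mathbb F$ of facilities, a metric $d$ on $D\cup\mathbb F$, an integer $k\ge1$, and a monotone symmetric norm on $\mathbb R^n$, given by an evaluation oracle. A set $\mathbb S\subseteq\mathbb F$ has cost vector
$$c(\mathbb S)=\bigl(d(j,\mathbb S)\bigr)_{j\in D}.$$
The goal is to minimize $\|c(\mathbb S)\|$ subject to $|\mathbb S|\le k$. The $\ell_1$ norm gives $k$-median, and the $\ell_\infty$ norm gives $k$-supplier.

The $\ell_1$ case has advanced quickly. Cohen-Addad, Grandoni, Lee, Schwiegelshohn and Svensson [CGL+25] reached the ratio $2+\varepsilon$ by combining two algorithms. The first opens $O(\log n)$ extra centers. The second handles *stable* instances, in which the optimum cannot spare that many centers. Buhai et al. [BCF+26a, BCF+26b] improved both parts and obtained $1.95$. Concurrently, [Ope26] announced the optimal ratio $1+2/e+\varepsilon$.

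Much less is known for other norms. Chakrabarty and Swamy [CS19] gave a $(5+\varepsilon)$-approximation for ordered norms, improving on [BSS18], and a far larger constant for general symmetric norms. A general norm is harder because it does not reduce to a single sum over clients. One must control the number of clients beyond each of $\Theta(\log n)$ distance thresholds at once.

This suggests a new use for the framework of [CGL+25, BCF+26a]. Logarithmically many extra centers provide a constant number of centers for each threshold. We show that, for a broad class of norms, this is enough and the extra centers can be removed.

### 1.1 Our Contribution

If $x\in\mathbb R^n$ has at most $n/m$ nonzero coordinates, write $x^{\oplus m}$ for a vector formed by $m$ disjoint copies of them.

**Definition 1.1.** For $q\ge1$, a monotone symmetric norm is *$q$-regular* if $\|x^{\oplus m}\|\ge \frac1q\, m^{1/q}\|x\|$ for all such $x$ and $m$.

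Let $\mathrm{Top}_s(x)$ be the sum of the $s$ largest entries of $|x|$. The following norms are $q$-regular:

- $\ell_p$ for $p\le q$;
- the weak $\ell_p$ norm $\max_s s^{1/p-1}\mathrm{Top}_s$ for $p\le q$;
- $\mathrm{Top}_s$ for $s\ge n/q$;
- any weighted sum or weighted maximum of $q$-regular norms, however many.

**Theorem 1.2.** *For all fixed $q\ge1$ and $\varepsilon>0$, minimum-norm $k$-clustering under $q$-regular norms has a randomized polynomial-time $(3+\varepsilon)$-approximation that opens at most $k$ facilities.*

The $\ell_p$ problem is NP-hard to approximate within any factor below $\bigl(1+(3^p-1)/e\bigr)^{1/p}$; see [JMS02, BGH+26a]. This bound tends to $3$ as $p$ grows. So $3$ is the best possible constant independent of $q$.

Without regularity we prove the following.

**Theorem 1.3.** *For every fixed $\varepsilon>0$ and every monotone symmetric norm, there are randomized algorithms that find a solution of cost at most $3+\varepsilon$ times the optimum for $k$ facilities,*

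1. *using at most $(1+\varepsilon)k$ facilities, in polynomial time;*
2. *using at most $k$ facilities, in time $2^{O_\varepsilon(k)}$ times a polynomial.*

The ratio in part 1 is optimal unless $\mathsf P=\mathsf{NP}$. By the hardness of set cover, $k$-supplier cannot be approximated below $3$ even with $O(k)$ facilities.

We do not obtain polynomial time with $k$ facilities for all symmetric norms. In particular, Theorem 1.2 does not cover $\mathrm{Top}_s$ for $s=o(n)$. The exponents in our running times depend on $\varepsilon$, and in Theorem 1.2 also on $q$.

The proof of Theorem 1.2 has three steps.

**(i) Profiles.** We guess $O(\log n)$ radii, each with a budget for the number of clients beyond it. Regularity lets us assume that the radii grow polynomially as the budgets shrink. Hence, at every radius, all clients except a constant multiple of the budget are served at a much smaller distance.

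**(ii) Rounding with extra centers.** We round a linear program while nearly meeting every budget. The rounding follows the neighborhood process of Byrka et al. [BGH+26a]. We attach a barrier function to each budget and delete tightly packed fractional mass only as a whole. Together with (i), this makes the number of extra centers constant per budget.

**(iii) Stable instances.** If the optimum cannot spare $O(\log n)$ centers, then all but $O(\log n)$ of its centers are isolated and can be located approximately. We find substitutes for the others by sampling, with a constant factor in success probability per center. What remains is a knapsack problem with $O(\log n)$ constraints, which has enough structure to be approximated in polynomial time.

### 1.2 Further Related Work

**Symmetric norms.** Guessing a sparsified cost vector goes back to [BSS18, CS19]. Pulyassary and Swamy [PS26] give a bicriteria constant-factor approximation by adaptive sampling. Dai, Li and Peng [DLP25] obtain the ratio $3+\varepsilon$ in fixed-parameter time. The point of Theorem 1.3(2) is its single-exponential dependence on $k$, which is needed for part 1.

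**Iterative rounding.** Opening a facility and deleting those that have it in their nearest unit of mass is the rule of [BGH+26a]. Representing mass by tokens, and splitting large deletions into several operations, appear in [BGH+26b]. Both papers control a single separable objective.

**Stability.** Allowing a few extra centers and then removing them is due to Li and Svensson [LS16]. The use of stability to isolate optimal clusters goes back to [ABS10]. Our algorithm for stable instances also uses Plesník's packing rule [Ple87], color coding [AYZ95], and Beck–Fiala rounding [BF81].

### 1.3 Outline

Section 2 reduces the problem to profiles. Section 3 gives the rounding algorithm, and Section 4 treats stable instances. Section 5 proves the main theorems. Appendix A contains two deferred proofs.

## 2 Preliminaries

We assume $n\ge2$ and fix $\varepsilon\in(0,1/10]$. Let $B(x,r)$ be the set of *facilities* within distance $r$ of $x$, and write $[x]^+=\max\{x,0\}$. Open facilities are also called centers.

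For *levels* $\ell=1,\dots,L$, define the budgets
$$z_\ell=\tfrac12(1+\varepsilon)^{L-\ell},$$
where $L$ is the largest integer for which $z_1<n$. Thus $L=O(\log n/\varepsilon)$, $z_L=1/2$, and
$$n\le(1+\varepsilon)^\ell z_\ell\qquad\text{for all }\ell. \tag{1}$$

**Definition 2.1.** A *profile* is a sequence $0<R_1\le\dots\le R_L$.

- A set $\mathbb S$ is *$(a,b)$-good* if, for every $\ell$, at most $bz_\ell$ clients have $d(j,\mathbb S)>aR_\ell$.
- The profile is *feasible* if some $(1,1)$-good set has at most $k$ facilities.
- For a positive integer $C$, the profile is *$C$-steep* if $R_{\ell+C}\ge(100/\varepsilon^2)R_\ell$ whenever $\ell+C\le L$.

We write $J=(1+\varepsilon)^C$. A *pair* $(j,\ell)$ consists of a client and a level.

**Lemma 2.2.** *For every $q\ge1$ there is a constant $C=C(q,\varepsilon)$ and a family of profiles, computable in polynomial time, with the following property. Let $\mathbb O$ be a nonempty set of facilities with $c(\mathbb O)\ne0$.*

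1. *The family contains a profile for which $\mathbb O$ is $(1,1)$-good, and every $(3+5\varepsilon,1+7\varepsilon)$-good set $\mathbb S$ satisfies*
$$\|c(\mathbb S)\|\le(3+O(\varepsilon))\,\|c(\mathbb O)\|$$
*for all monotone symmetric norms.*
2. *The family contains a $C$-steep profile with the same properties for all $q$-regular norms.*

The proof is in Appendix A.1.

## 3 Rounding with $O(\log n)$ Extra Centers

Fix a profile and a vector $y\in[0,2]^{\mathbb F}$ with $y(\mathbb F)\ge1$. The *shortfall* of a pair $(j,\ell)$ is $[1-y(B(j,R_\ell))]^+$. The pair is *diffuse* if
$$y(B(j,R_\ell))<1\qquad\text{and}\qquad y(B(j,\varepsilon R_\ell/7))<\tfrac12 .$$

**Theorem 3.1.** *Let $1\le b\le2$ and $M\ge 0$. Suppose that every level $\ell$ has total shortfall at most $bz_\ell$ and at most $Mz_\ell$ diffuse pairs. Then in polynomial time we can find a $(3+\varepsilon,b+2\varepsilon)$-good set of size at most $y(\mathbb F)+\Delta(M)$, where*
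$$\Delta(M)=\bigl\lceil 1+1008(M+8)^2L/\varepsilon^3\bigr\rceil .$$

For steep profiles, the second hypothesis follows from the first.

**Observation 3.2.** *If the profile is $C$-steep, the shortfall bounds imply that level $\ell$ has at most $4Jz_\ell$ diffuse pairs.*

*Proof.* For $\ell\le C$ use (1). If $\ell>C$ and $(j,\ell)$ is diffuse, then $(j,\ell-C)$ has shortfall above $1/2$. There are at most $2bz_{\ell-C}\le4Jz_\ell$ such clients. ∎

The rest of this section proves Theorem 3.1.

### 3.1 Tokens, Heads and Moves

Let $N=2|\mathbb F|$. Place $\lceil Ny_i\rceil$ *ordinary tokens* at each facility $i$, all initially alive. Each facility also has $N$ *permanent tokens*. The algorithm maintains a set $\mathbb S$ of open facilities, initially empty.

A token is *present* if it is an alive ordinary token or a permanent token of an open facility. Every move below opens a facility or uses one that is already open, so at least $N$ tokens are always present.

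**Heads.** For each client $j$, let $H_j$ consist of its $N/2$ nearest ordinary tokens, and let $r_j$ be the distance to the farthest of them. Scan the clients by nondecreasing $r_j$, and keep $H_j$ if it is disjoint from the sets kept earlier. The kept sets are the *heads*.

The *zone* of a head $H_{j'}$ is $B(j',5r_{j'}/\varepsilon)$. Assign to each client $j$ a head $H_{j'}$ that meets $H_j$ and has $r_{j'}\le r_j$. Then $d(j,j')\le2r_j$, so this head and its zone lie in $B(j,7r_j/\varepsilon)$.

**Orders.** Each ordinary token $i$ orders all tokens, using one fixed rule to break ties.

- If $i$ is in no head, it orders them by distance from $i$.
- If $i$ is in the head $H_{j'}$, it first lists the tokens in the zone, by distance from $i$. It then lists the others by distance from $j'$.

In both cases,
$$h\text{ precedes }h'\text{ in the order of }i\quad\Longrightarrow\quad d(i,h)\le(1+\varepsilon/2)\,d(i,h'). \tag{2}$$
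This needs checking only when $i\in H_{j'}$ and $h'$ is outside the zone. Put $t=d(j',h')$. Then $d(j',h)\le t$ and $d(i,j')\le\varepsilon t/5$, and (2) follows from $(1+\varepsilon/5)/(1-\varepsilon/5)\le1+\varepsilon/2$.

**Moves.** The *killers* of an alive ordinary token $i$ are the first $N$ present tokens in its order. We call $i$ a *victim* of each of them.

Suppose that $h$ is outside the zone of a head. Then $h$ has the same rank among present tokens in the orders of all members of that head. So either all or none of the alive members are victims of $h$.

We partition the victims of $h$ into *blocks*. For each head whose zone excludes $h$, its victims form one block. Every other victim forms a block by itself. Each block has at most $N/2$ tokens.

A *move* chooses a present token $h$, opens its facility if necessary, and kills some union of blocks of $h$.

### 3.2 Weights of Pairs

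A pair $(j,\ell)$ is *covered* once $d(j,\mathbb S)\le(3+\varepsilon)R_\ell$. A token is *distant* for the pair if it is farther than $(3+\varepsilon)R_\ell$ from $j$.

If $B(j,R_\ell)$ initially holds at least $N$ ordinary tokens, the pair is *full*, and we let $T$ be a set of exactly $N$ of them. Otherwise $T$ consists of all of them. Let $pN$ be the number of alive tokens in $T$, and put $u=1-p$.

Two tokens of $T$ are at distance at most $2R_\ell$. By (2), every token of $T$ lists all of $T$ before any distant token. Therefore
$$\text{each alive token of }T\text{ has at most }uN\text{ distant killers.} \tag{3}$$
In particular, a full pair loses no token until it is covered.

A pair that is not full is *sheltered* if $r_j\le\varepsilon R_\ell/7$ and the head assigned to $j$ is alive. It is *exposed* otherwise. For a sheltered pair, the head lies in $T$ and its zone lies in $B(j,R_\ell)$. So a move that leaves the pair uncovered kills either the whole head or none of it.

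Let $\eta=\varepsilon/(M+8)$. The weight of a pair is
$$\omega=\begin{cases}0&\text{if it is covered or full,}\\ (1+4\eta)u&\text{if it is uncovered and sheltered,}\\ u+\eta&\text{if it is uncovered and exposed.}\end{cases}$$
Let $Y_\ell$ be the total weight at level $\ell$, divided by $z_\ell$. Initially every exposed pair is diffuse, so
$$Y_\ell\le(1+4\eta)b+\eta M\le b+\varepsilon. \tag{4}$$

**Lemma 3.3.** *In every state we can compute numbers $G_{h,\ell}\ge0$ and $K_{h,X,\ell}\ge0$, for each present token $h$, block $X$ of $h$, and level $\ell$, with two properties.*

1. *A move by $h$ changes $Y_\ell$ by at most $-G_{h,\ell}+\sum_{X\text{ killed}}K_{h,X,\ell}$.*
2. *With $g_\ell=\frac1N\sum_hG_{h,\ell}$, we have $\frac1N\sum_{h,X}K_{h,X,\ell}\le(1-\eta/2)\,g_\ell$.*

*Proof.* We define the contribution of one uncovered pair that is not full. We then sum over the pairs of the level and divide by $z_\ell$.

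The pair contributes $\omega$ to $G_{h,\ell}$ for each alive $h\in T$, since a move by $h$ covers it. After division by $N$, these contributions sum to $p\omega$.

It contributes to $K_{h,X,\ell}$ only when $h$ is distant, since any other move covers it.

If the pair is exposed, it contributes $|X\cap T|/N$. By (3), the total after division by $N$ is at most
$$pu\le\frac{p\omega}{1+\eta}.$$

If the pair is sheltered, it contributes $\frac12+\eta$ when $X$ is its head, and $(1+4\eta)|X\cap T|/N$ for every other block. These amounts bound the increase in weight, whether or not the pair becomes exposed. By (3), their total after division by $N$ is at most
$$u\left(\tfrac12+\eta\right)+\left(p-\tfrac12\right)u(1+4\eta)=(1+4\eta)pu-\eta u\le\frac{1+3\eta}{1+4\eta}\,p\omega .$$

Both ratios are at most $1-\eta/2$. ∎

### 3.3 Choosing the Moves

Set $\theta=\eta/28$ and $A=36/(\eta\theta)$. Let $\mu$ be the number of alive ordinary tokens divided by $N$. Define
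$$\gamma_\ell=b+2\varepsilon-Y_\ell,\qquad \Psi=|\mathbb S|+\mu+\sum_\ell\frac{A}{\gamma_\ell}.$$
We maintain $\gamma_\ell>0$ for all $\ell$. Note that always $\gamma_\ell\le3$.

**Lemma 3.4.** *If some alive ordinary token lies at a closed facility, then in polynomial time we can find a move that changes the state, keeps every $\gamma_\ell$ positive, and does not increase $\Psi$.*

*Proof.* Define the *size* of a vector $v\in\mathbb R^L_{\ge0}$ as $|v|=\sum_\ell v_\ell/(\theta\gamma_\ell)$. The size of a block $X$ of $h$ is $|K_{h,X}|$. Write $K_h=\sum_XK_{h,X}$.

For each present token $h$, set aside its blocks of size above $1$. Pack the others greedily into at most $1+\lfloor|K_h|\rfloor$ groups, each of size at most $2$. Add empty groups until there are
$$m_h=1+\lfloor|K_h|+|G_h|\rfloor$$
groups. Each group defines a move by $h$. We show that the changes in $\Psi$, summed over all these moves with weight $1/N$ each, are at most zero.

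*The term $|\mathbb S|+\mu$.* Only ordinary tokens can open new facilities. They contribute at most
$$\mu+\frac1N\sum_h\bigl(|K_h|+|G_h|\bigr).$$
Every alive ordinary token has $N$ killers. If no block were set aside, the total weighted decrease in $\mu$ would therefore be exactly $\mu$. A block that is set aside has size above $1$ and at most $N/2$ tokens. So these blocks reduce the decrease by at most $\frac1N\sum_h|K_h|$. By Lemma 3.3, the total change is at most
$$\frac1N\sum_h\bigl(2|K_h|+|G_h|\bigr)\le\sum_\ell\frac{3g_\ell}{\theta\gamma_\ell}. \tag{5}$$

*The barrier terms.* Consider a move by $h$ whose killed blocks have total charge $K'_\ell$ at level $\ell$. It changes $Y_\ell$ by at most $K'_\ell-G_{h,\ell}/m_h$, where
$$K'_\ell\le2\theta\gamma_\ell,\qquad G_{h,\ell}/m_h\le\theta\gamma_\ell .$$
Hence $\gamma_\ell$ stays positive.

On the interval $[Y_\ell-\theta\gamma_\ell,\,Y_\ell+2\theta\gamma_\ell]$, the derivative of the increasing function $Y\mapsto A/(b+2\varepsilon-Y)$ lies between $(1-2\theta)A/\gamma_\ell^2$ and $(1+5\theta)A/\gamma_\ell^2$. The total weighted change in this barrier term is thus at most
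$$\frac{Ag_\ell}{\gamma_\ell^2}\Bigl((1+5\theta)(1-\eta/2)-(1-2\theta)\Bigr)\le-\frac{A\eta g_\ell}{4\gamma_\ell^2}\le-\frac{3g_\ell}{\theta\gamma_\ell}.$$
Summed over $\ell$, this cancels (5).

Moves that leave the state unchanged contribute zero. By hypothesis, at least one move changes the state. So one of the moves that change the state does not increase $\Psi$. There are polynomially many distinct moves, and we try them all. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.4 as long as possible. Every move opens a new facility or kills a token, so there are polynomially many moves.

At the end, every alive ordinary token lies at an open facility. An uncovered pair therefore has $p=0$. It is not full, so it has weight at least $1$. Since $Y_\ell<b+2\varepsilon$, the set $\mathbb S$ is $(3+\varepsilon,b+2\varepsilon)$-good.

Finally, $|\mathbb S|$ is at most the initial value of $\Psi$. By (4), this is at most $y(\mathbb F)+1+LA/\varepsilon\le y(\mathbb F)+\Delta(M)$. ∎

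## 4 Stable Instances

**Definition 4.1.** For a positive integer $\Delta$, a feasible profile is *$\Delta$-stable* if no $(1+\varepsilon,1+2\varepsilon)$-good set has at most $k-\Delta$ facilities.

**Theorem 4.2.** *Given a $C$-steep, $\Delta$-stable profile, a randomized algorithm finds a $(3+2\varepsilon,1+7\varepsilon)$-good set of at most $k$ facilities with probability at least $1/2$. It runs in time $2^{O(\Delta+L)}$ times a polynomial.*

Throughout this section, hidden constants depend on $C$ and $\varepsilon$. Fix a $(1,1)$-good set $\mathbb O$ with $|\mathbb O|\le k$. A client with $d(j,\mathbb O)>R_\ell$ is an *outlier at level $\ell$*.

### 4.1 Sampling Anchors

This subsection applies to any feasible profile.

An *anchor* $a$ is a pair $(j,\ell)$, with radius $R_a=R_\ell$ and ball $B_a=B(j,R_\ell)$. A pair $(j,\ell)$ is *served* if $B(j,(1+\varepsilon)R_\ell)$ meets the ball of an anchor of level at most $\ell$.

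> **Algorithm 1 (Anchors).** Start with no anchors. For $\ell=1,\dots,L$, repeat the following draw. Let $U$ be the set of clients $j$ for which $(j,\ell)$ is not served.
>
> - With probability $z_\ell/(|U|+z_\ell)$, end this level.
> - Otherwise choose $j\in U$ uniformly and add the anchor $(j,\ell)$. Abort if its ball is empty.

By construction, distinct anchors satisfy
$$d(B_a,B_{a'})>\varepsilon\max\{R_a,R_{a'}\}. \tag{6}$$
A facility *represents* $a$ if it is within $\varepsilon R_a$ of $B_a$. If every anchor has a representative in $\mathbb S$, the triangle inequality gives
$$d(j,\mathbb S)\le(3+2\varepsilon)R_\ell\qquad\text{for every served pair }(j,\ell). \tag{7}$$

**Lemma 4.3.** *Let $\mathbb E\subseteq\mathbb O$. With probability at least $(\varepsilon/3)^{|\mathbb E|+L}$, both of the following hold.*

1. *Every anchor's ball contains a center of $\mathbb O$.*
2. *For every $\ell$, at most $\varepsilon z_\ell$ unserved pairs $(j,\ell)$ have $d(j,\mathbb E)\le R_\ell$.*

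*Proof.* Before a draw at level $\ell$, let $W=\{j\in U:d(j,\mathbb E)\le R_\ell\}$.

If $|W|>\varepsilon z_\ell$, call the draw a *success* if it picks a client of $W$. Call it a *failure* if it picks an outlier or ends the level.

If $|W|\le\varepsilon z_\ell$, call the draw a success if it ends the level, and a failure if it picks an outlier.

Other draws are neutral. There are at most $z_\ell$ outliers. So, conditioned on the history and on not being neutral, a draw succeeds with probability at least $\varepsilon/3$.

Each success ends a level or creates an anchor whose ball meets $\mathbb E$. The balls are disjoint, so there are at most $|\mathbb E|+L$ successes. Hence no failure occurs with probability at least $(\varepsilon/3)^{|\mathbb E|+L}$. In that event both claims hold. ∎

**Corollary 4.4.** *For any feasible profile, we can find a $(3+2\varepsilon,1+\varepsilon)$-good set of at most $k$ facilities, with probability at least $1/2$, in time $(3/\varepsilon)^{k+L}$ times a polynomial.*

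*Proof.* Apply Lemma 4.3 with $\mathbb E=\mathbb O$, and open one facility in each anchor's ball. In the event of the lemma, these balls are disjoint and each meets $\mathbb O$, so there are at most $k$ of them. At most $(1+\varepsilon)z_\ell$ pairs of level $\ell$ are unserved, and (7) applies to the rest. Repeat $\lceil(3/\varepsilon)^{k+L}\rceil$ times. ∎

### 4.2 Locating the Isolated Centers

We can try all single facilities, so assume $|\mathbb O|\ge2$.

The algorithm enumerates nonnegative integers $t_1,\dots,t_L$ with sum below $3\Delta$. There are $2^{O(\Delta+L)}$ choices. Put
$$m_\ell=\frac{\varepsilon^2z_\ell}{t_\ell+1}.$$

> **Algorithm 2 (Clusters).** For $\ell=C+1,\dots,L$, let $\rho=R_{\ell-C}$. While some facility $x$ has at least $m_\ell/2$ clients within distance $\rho$, and is farther than $20\rho/\varepsilon$ from every existing $x_{g'}$, create a cluster $g$ with
> $$x_g=x,\qquad \rho_g=\rho,\qquad \mathbb F_g=B(x,2\rho).$$

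Distinct clusters satisfy
$$d(x_g,x_{g'})>(20/\varepsilon)\max\{\rho_g,\rho_{g'}\}. \tag{8}$$

A client $j$ *reaches* $g$ at level $\ell$ if $d(j,x_g)\le R_\ell+2\rho_g$. For each client, choose a cluster that it reaches at the lowest possible level, if there is one. That cluster *owns* the pairs $(j,\ell)$ from this level upward. Thus $(j,\ell)$ has an owner whenever $j$ reaches some cluster at level $\ell$.

We record two facts. If $g$ owns $(j,\ell)$ and $i\in\mathbb F_g$, then $d(j,i)\le R_\ell+4\rho_g$. Hence
$$d(j,i)>3R_\ell\quad\Longrightarrow\quad R_\ell<2\rho_g. \tag{9}$$
If $j$ reaches distinct clusters $g,g'$ at level $\ell$, then (8) gives
$$\rho_g,\rho_{g'}\le\varepsilon R_\ell/8\qquad\text{and}\qquad d(x_g,x_{g'})\le(2+\varepsilon)R_\ell. \tag{10}$$

For $v\in\mathbb R^L_{\ge0}$, write $\|v\|_*=\sum_\ell v_\ell/z_\ell$. Let $\delta=\delta(C,\varepsilon)>0$ be the constant of Lemma 4.6 below.

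**Lemma 4.5.** *For some choice of $t_1,\dots,t_L$, there is a set of* matched *clusters $g$, each with a center $o_g\in\mathbb O\cap\mathbb F_g$, such that the following hold.*

1. *Every other center of $\mathbb O$ is farther than $100\rho_g/\varepsilon$ from $o_g$.*
2. *If $v_\ell$ counts the pairs $(j,\ell)$ owned by $g$ with $d(j,o_g)>3R_\ell$, then $\|v\|_*\le\delta$.*
3. *There are $O(\Delta+L)$ unmatched clusters. The set $\mathbb E=\mathbb O\setminus\{o_g:g\text{ matched}\}$ has $O(\Delta+L)$ centers.*

*Proof.* Assign each client to a nearest center of $\mathbb O$. For $o\in\mathbb O$, let $\sigma(o)$ be the distance to a nearest other center, which we call its *neighbor*.

The *class* of $o$ is the largest $\ell$ with $\varepsilon R_\ell<\sigma(o)$, or $0$ if there is none. If $o$ has class $\ell\ge1$, let $n(o)$ be the number of its clients within distance $R_\ell$.

*Few centers are light.* For $\ell\ge1$, let $t_\ell$ be the largest $t$ such that at least $t$ centers of class $\ell$ have $n(o)\le\varepsilon^2z_\ell/t$. Set $t_\ell=0$ if no positive $t$ qualifies. Mark $t_\ell$ such centers in each class, and mark every center of class $0$.

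The graph joining each center to its neighbor is $3$-colorable. So we can delete at least a third of the marked centers while keeping the neighbor of every deleted center.

Consider a client within $R_\ell$ of its center $o$, and suppose that $o$ is deleted. If $o$ has class below $\ell$, the client is within $(1+\varepsilon)R_\ell$ of the neighbor. Otherwise it is counted in $n(o)$. The number of clients of the second kind is at most
$$\sum_{\ell'\ge\ell}\varepsilon^2z_{\ell'}\le2\varepsilon z_\ell .$$
The remaining centers thus form a $(1+\varepsilon,1+2\varepsilon)$-good set. By stability, fewer than $3\Delta$ centers are marked. In particular, these $t_\ell$ are among the enumerated choices.

By maximality of $t_\ell$, at most $t_\ell$ centers of class $\ell$ have $n(o)\le m_\ell$.

*Most centers are pure.* Call a center *pure* if it has class $\ell>C$ and at least $m_\ell/2$ of its clients lie within $\rho(o):=R_{\ell-C}$. By steepness, a pure center has $\sigma(o)>100\rho(o)/\varepsilon$.

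Consider the centers of class $\ell$ that have $n(o)>m_\ell$ but are not pure. If $\ell>C$, each has more than $m_\ell/2$ clients that are outliers at level $\ell-C$. So their number is at most
$$2z_{\ell-C}/m_\ell=2J(t_\ell+1)/\varepsilon^2 .$$
If $1\le\ell\le C$, the same bound follows from (1). Altogether, $O(\Delta+L)$ centers are not pure.

*Few clusters are empty.* Call $g$ *empty* if $\mathbb F_g\cap\mathbb O=\emptyset$. If such a cluster is created at stage $\ell$, the clients within $\rho_g$ of $x_g$ are outliers at level $\ell-C$. These sets of clients are disjoint by (8). So the same calculation shows that $O(\Delta+L)$ clusters are empty.

*Matching.* Let $o$ be pure of class $\ell$. After stage $\ell$, some cluster $g(o)$ has $\rho_{g(o)}\le\rho(o)$ and $d(o,x_{g(o)})\le20\rho(o)/\varepsilon$, since otherwise $o$ could still be chosen.

Because $\sigma(o)>100\rho(o)/\varepsilon$, the map $o\mapsto g(o)$ is injective, and $\mathbb F_{g(o)}$ contains no center other than $o$. Match $g(o)$ to $o$ unless it is empty. This gives property 1 and matches all but $O(\Delta+L)$ centers.

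By (9) and property 1, every pair counted in property 2 is an outlier at its level. The values $\|v\|_*$ of the matched clusters therefore sum to at most $L$. Unmatch the at most $L/\delta$ clusters that violate property 2.

Finally, every unmatched cluster is empty or contains a center of $\mathbb E$. The sets $\mathbb F_g$ are disjoint, which gives property 3. ∎

### 4.3 A Selection Problem

After constructing the clusters and anchors, color each cluster red or blue, independently and uniformly. Only red clusters will be allowed to go without a facility.

**Hosts.** A cluster $g$ *touches* an anchor $a$ if $\mathbb F_g\cap B_a\ne\emptyset$. For each anchor, consider the clusters that touch it and no other anchor. If there are any, choose one as its *host*, taking a blue one if possible.

**Keeping a cluster.** For $i\in\mathbb F_g$, let $\kappa_\ell(g,i)$ count the unserved pairs $(j,\ell)$ owned by $g$ with $d(j,i)>3R_\ell$. We call $\kappa(g,i)$ a *keep vector*. The facility $i$ is *admissible* if $\|\kappa(g,i)\|_*\le\delta$ and, when $g$ is a host, $i$ represents its anchor.

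**Dropping a cluster.** Let $\lambda_g$ be the lowest level at which a pair owned by $g$ is served, if such a level exists. Call level $\ell$ *safe* for $g$ if one of the following holds.

- **(S1)** Another cluster $g'$ is blue and has $d(x_g,x_{g'})\le(2+\varepsilon)R_\ell$.
- **(S2)** The level $\lambda_g$ exists, $R_{\lambda_g}\ge\rho_g$, and $\ell\ge\lambda_g+C$.

The unsafe levels form an initial segment $1,\dots,\tau_g$, possibly empty. The *drop vector* $v(g)$ counts the unserved pairs owned by $g$ at each unsafe level, and is zero at safe levels.

By (8) and steepness, every level with $R_\ell<2\rho_g$ is unsafe. With (9), this gives
$$\kappa(g,i)\le v(g)\qquad\text{coordinatewise, for all }i\in\mathbb F_g. \tag{11}$$

**Selections.** A cluster is *forced* in either of two cases: it has no admissible facility, or it is not a host and $\lambda_g$ exists with $R_{\lambda_g}<\rho_g$. We abort if a blue cluster is forced. A cluster is *optional* if it is red, is not a host, and is not forced.

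A *selection* drops all forced clusters and some optional ones. It opens an admissible facility in each remaining cluster. For each anchor whose host is absent or forced, it also opens an arbitrary facility of the anchor's ball. The number of open facilities is at most
$$\#\text{anchors}+\#\{\text{non-host clusters that are not dropped}\}. \tag{12}$$

The *loss* of the selection is the sum of its keep vectors, its drop vectors, and the vector counting unserved pairs without an owner.

For an optional cluster, all owned pairs below level $\lambda_g$ are unserved. So $v_\ell(g)$ is nondecreasing for $\ell\le\min\{\tau_g,\lambda_g-1\}$, and (S2) gives $\tau_g\le\lambda_g+C-1$. If $\lambda_g$ does not exist, the vector is nondecreasing up to $\tau_g$. In either case $v(g)$ is zero or has the following property with $\tau=\tau_g$.

Call a vector *localized with top $\tau$* if it vanishes above level $\tau$ and has a largest entry at a level in $[\tau-C,\tau]$.

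**Lemma 4.6.** *There is $\delta=\delta(C,\varepsilon)>0$ such that the following holds. Suppose we are given groups, each with a nonempty list of nonnegative keep vectors of $\|\cdot\|_*$-norm at most $\delta$. Some groups also have one drop vector, which is zero or localized, and which dominates their keep vectors.*

*Let $\beta_\ell\le2z_\ell$ for all $\ell$. Suppose that one can choose a vector from each group, with at least $r$ drop vectors, so that the sum is at most $\beta$. Then in time $2^{O(L)}$ times a polynomial we can find a choice with at least $r$ drop vectors and sum at most $\beta+6\varepsilon z$.*

The proof is in Appendix A.2. The next two lemmas connect selections to the clustering problem.

**Lemma 4.7.** *For the set $\mathbb S$ opened by a selection, the number of clients with $d(j,\mathbb S)>(3+2\varepsilon)R_\ell$ is at most the loss at level $\ell$.*

*Proof.* Every anchor is represented, so (7) handles served pairs. An unserved pair owned by a kept cluster is counted in the loss unless it has distance at most $3R_\ell$. It remains to consider a pair $(j,\ell)$ owned by a dropped cluster $g$ at a safe level.

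In case (S1), some facility of $\mathbb F_{g'}$ is open. By (8), $\rho_g,\rho_{g'}\le\varepsilon R_\ell/4$. Thus
$$d(j,\mathbb S)\le R_\ell+2\rho_g+(2+\varepsilon)R_\ell+2\rho_{g'}\le(3+2\varepsilon)R_\ell .$$

In case (S2), travel through $x_g$ to the client of a served pair owned by $g$ at level $\lambda_g$. By (7) and steepness,
$$d(j,\mathbb S)\le R_\ell+4\rho_g+(4+2\varepsilon)R_{\lambda_g}\le R_\ell+9R_{\lambda_g}\le3R_\ell .\qquad∎$$

**Lemma 4.8.** *For the choice of $t_1,\dots,t_L$ in Lemma 4.5, the following holds with probability $2^{-O(\Delta+L)}$. The construction does not abort, and some selection has loss at most $(1+\varepsilon)z$ and count (12) at most $k$.*

*Proof.* Condition on the event of Lemma 4.3 for the set $\mathbb E$ of Lemma 4.5. We first establish three facts about a matched cluster $g$.

*It touches at most one anchor.* If it touched two, (6) would make both radii smaller than $4\rho_g/\varepsilon$. Their balls contain distinct centers, both within $4\rho_g+8\rho_g/\varepsilon$ of $o_g$. This contradicts Lemma 4.5(1).

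*If it touches $a$, then $o_g$ represents $a$.* This is clear if $o_g\in B_a$. Otherwise $B_a$ contains another center, so $100\rho_g/\varepsilon<4\rho_g+2R_a$. Then $d(o_g,B_a)\le4\rho_g\le\varepsilon R_a$.

*It is not forced.* The facility $o_g$ is admissible, by the previous fact and Lemma 4.5(2). Suppose that $R_{\lambda_g}<\rho_g$. Then the ball of some anchor of radius below $\rho_g$ contains a center within $9\rho_g$ of $o_g$. This center must be $o_g$. By (8), no other cluster touches that anchor, so $g$ is its host.

Next we condition on the coloring. For every unmatched cluster $b$, require the following.

- The cluster $b$ is red.
- A fixed matched cluster $g$ minimizing $d(x_b,x_g)$ is blue, if any matched cluster exists.
- If $b$ touches exactly one anchor, and some matched cluster touches that anchor, then one fixed such matched cluster is blue.

These requirements are consistent and prescribe $O(\Delta+L)$ colors. They imply that every blue cluster is matched, so we do not abort.

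Consider the selection that keeps each matched cluster at $o_g$ and drops every unmatched cluster that is forced or optional. Any remaining unmatched cluster is a host, and we keep it at an arbitrary admissible facility.

*The count.* Map each matched non-host cluster $g$ to $o_g$. Map each anchor with a matched host $g$ to $o_g$. Map every other anchor $a$ to a center in $B_a$.

That last center belongs to $\mathbb E$. Otherwise a matched cluster would touch $a$, so $a$ would have a host, which is unmatched by assumption. The third coloring requirement would then make the host blue, a contradiction. The map into $\mathbb O$ is therefore injective, and (12) is at most $k$.

*The loss.* Consider an unserved pair $(j,\ell)$ with $d(j,o_g)\le R_\ell$ for a matched cluster $g$. The client reaches $g$, so the pair has an owner $b$.

If $b=g$, the pair is not counted in the loss. If $b\ne g$, then (9) and (10) show that no keep vector of $b$ counts it. If $b$ is dropped, it is unmatched. By (10) and the second coloring requirement, level $\ell$ is then safe for $b$.

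So every pair counted at level $\ell$ is an outlier, or is unserved and within $R_\ell$ of $\mathbb E$. Each pair is counted at most once, and there are at most $(1+\varepsilon)z_\ell$ such pairs. ∎

### 4.4 Proof of Theorem 4.2

For each choice of $t_1,\dots,t_L$, construct the clusters. Then run $2^{O(\Delta+L)}$ independent trials of the anchor sampling and the coloring.

In each trial, apply Lemma 4.6 with the clusters that are not forced as groups. The keep vectors are those of admissible facilities, and the optional clusters have their drop vectors. The domination hypothesis is (11).

Obtain $\beta$ by subtracting from $(1+\varepsilon)z$ the loss due to forced clusters and to pairs without an owner. Let $r$ be the number of optional drops needed to make (12) at most $k$.

By Lemma 4.8, with probability at least $1/2$ some trial satisfies the hypothesis of Lemma 4.6. That trial returns a selection with at most $k$ facilities and loss at most $(1+7\varepsilon)z$. Lemma 4.7 completes the proof. ∎

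## 5 Proofs of the Main Theorems

If a solution of cost zero exists, we find it by repeatedly opening a facility at distance zero from a client that has no such open facility. So assume that the optimum is positive. In both proofs we return the best set found, and rescale $\varepsilon$ at the end. Repetition makes the failure probability as small as desired.

*Proof of Theorem 1.2.* Let $C=C(q,\varepsilon)$ and $\Delta=\Delta(4J)=O(\log n)$. For every $C$-steep profile in the family of Lemma 2.2, run two algorithms.

First, look for $y\in[0,1]^{\mathbb F}$ satisfying
$$1\le y(\mathbb F)\le k-\Delta,\qquad \sum_{j\in D}\bigl[1-y(B(j,(1+\varepsilon)R_\ell))\bigr]^+\le(1+2\varepsilon)z_\ell\quad\text{for all }\ell .$$
This is a linear program. If it is feasible, apply Theorem 3.1 and Observation 3.2 to the $C$-steep profile $(1+\varepsilon)R$. We obtain at most $k$ facilities that form a $(3+5\varepsilon,1+4\varepsilon)$-good set for $R$.

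Second, run the algorithm of Theorem 4.2. It takes polynomial time because $\Delta+L=O(\log n)$.

Now consider the profile that Lemma 2.2(2) provides for an optimal solution. If it is not $\Delta$-stable, the linear program is feasible. If it is $\Delta$-stable, the second algorithm succeeds. In either case, Lemma 2.2 gives the ratio $3+O(\varepsilon)$. ∎

*Proof of Theorem 1.3.* Part 2 follows from Lemma 2.2(1) and Corollary 4.4.

For part 1, let $\Delta=\Delta(2/\varepsilon)=O(\log n)$. If $k<\Delta/\varepsilon$, part 2 already runs in polynomial time.

Otherwise, for each profile, solve the linear program asking for $y\in[0,1]^{\mathbb F}$ with $1\le y(\mathbb F)\le k$ and total shortfall at most $z_\ell$ at every level. It is feasible for the profile of Lemma 2.2(1).

A pair that is diffuse for $(1+\varepsilon)y$ has shortfall above $\varepsilon/(1+\varepsilon)$ under $y$. So level $\ell$ has at most $2z_\ell/\varepsilon$ such pairs. Theorem 3.1, applied to $(1+\varepsilon)y$, returns a $(3+\varepsilon,1+2\varepsilon)$-good set of size at most
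$$(1+\varepsilon)k+\Delta\le(1+2\varepsilon)k .\qquad∎$$

## A Deferred Proofs

### A.1 Proof of Lemma 2.2

Sort $c(\mathbb O)$ as $o_1\ge\dots\ge o_n$, and put $x_t=\max\{o_t,\varepsilon o_1/n\}$. The all-ones vector has norm at most $n\|e_1\|$, so $\|x\|\le(1+\varepsilon)\|c(\mathbb O)\|$.

For part 2 only, we enlarge $x$ once more. Define
$$w_t=\max_{s\ge t}\,(s/t)^{1/(2q)}x_s .$$
Let $x^{(m)}_t=x_{mt}$ if $mt\le n$, and $x^{(m)}_t=0$ otherwise. Up to permutation, $x$ dominates $m$ disjoint copies of $x^{(m)}$. Regularity therefore gives $\|x^{(m)}\|\le q\,m^{-1/q}\|x\|$. Grouping the indices $s$ by $\lfloor\log_2(s/t)\rfloor$, we get
$$w\le\sum_{i\ge0}2^{(i+1)/(2q)}x^{(2^i)},\qquad\text{and hence}\qquad \|w\|\le\frac{q\,2^{1/(2q)}}{1-2^{-1/(2q)}}\,\|x\|\le5q^2\|x\| .$$

Replace $x$ by $x+\xi w$, where $\xi=\varepsilon/(5q^2)$. This multiplies its norm by at most $1+\varepsilon$. Since $w_t\ge(s/t)^{1/(2q)}w_s$ for $s\ge t$, the new vector satisfies
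$$x_t\ge(\xi/2)\,(s/t)^{1/(2q)}\,x_s\qquad\text{for }s\ge t. \tag{13}$$

In both parts, $x$ is nonincreasing and its entries lie in $[\varepsilon o_1/n,\,2no_1]$. Let $R_\ell$ be $x_{\lfloor z_\ell\rfloor+1}$, rounded up to $o_1$ times an integer power of $1+\varepsilon$. Then $\mathbb O$ is $(1,1)$-good.

There are at most $n|\mathbb F|$ possible values of $o_1$. For each one, the profile is a monotone sequence of length $L$ over $O(\varepsilon^{-1}\log(n/\varepsilon))$ values. All such sequences form a family of polynomial size.

In part 2, the indices used at levels $\ell$ and $\ell+C$ have ratio at least $(1+\varepsilon)^C/3$. By (13), the profile is $C$-steep for a sufficiently large $C=C(q,\varepsilon)$.

Finally, let $\mathbb S$ be $(a,b)$-good with $a=3+5\varepsilon$ and $b=1+7\varepsilon<2$. Put $\phi=(1+\varepsilon)b$. For $t\in\{1,\dots,n\}$, take the least $\ell$ with $bz_\ell<t$, which exists because $z_L=1/2$. Minimality of $\ell$, or (1) when $\ell=1$, gives $z_\ell\ge t/\phi$. So the $t$-th largest entry of $c(\mathbb S)$ is at most
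$$aR_\ell\le a(1+\varepsilon)\,x_{\lceil t/\phi\rceil}.$$
For every $s$,
$$\sum_{t\le s}x_{\lceil t/\phi\rceil}\le\int_0^sx_{\lceil t/\phi\rceil}\,dt\le\phi\,\mathrm{Top}_s(x).$$
Ky Fan's dominance theorem states that $\mathrm{Top}_s(v)\le\mathrm{Top}_s(v')$ for all $s$ implies $\|v\|\le\|v'\|$ for every monotone symmetric norm. It yields
$$\|c(\mathbb S)\|\le a(1+\varepsilon)\phi\,\|x\|\le(3+O(\varepsilon))\,\|c(\mathbb O)\| .\qquad∎$$

### A.2 Proof of Lemma 4.6

Fix a choice as in the hypothesis, and call it the *reference choice*. Discard every drop vector that has an entry above $2z_\ell$, since the reference choice uses none of them. A remaining drop vector with top $\tau$ has all entries at most $2Jz_\tau$.

Call a drop vector *small* if it is zero or all its entries are at most $(\varepsilon^2/2)z_\tau$. A small vector has $\|\cdot\|_*$-norm at most $\varepsilon$. Call the others *large*.

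A large vector with top $\tau$ has an entry above $(\varepsilon^2/2)z_\tau$ at one of at most $C+1$ levels. Each of these levels has $\beta_\ell\le2Jz_\tau$. So, for each $\tau$, the reference choice uses at most
$$Q=4J(C+1)/\varepsilon^2$$
large vectors with top $\tau$.

**Large vectors.** Define $e^\tau_\ell=\min\{\delta z_\ell,\,2Jz_\tau\}$ for $\ell\le\tau$, and $e^\tau_\ell=0$ for $\ell>\tau$. Bounding the minimum by the geometric mean gives
$$Q\sum_\tau e^\tau_\ell\le Q\sqrt{2J\delta}\;z_\ell\sum_{i\ge0}(1+\varepsilon)^{-i/2}\le\varepsilon z_\ell, \tag{14}$$
where the last inequality holds for a sufficiently small $\delta=\delta(C,\varepsilon)\le\varepsilon$.

Round a large vector $v$ with top $\tau$ to a vector $\hat v$, which is zero above level $\tau$. For $\ell\le\tau$:

- if $\delta z_\ell<2Jz_\tau$, round $v_\ell$ up to a multiple of $\delta z_\ell$;
- otherwise set $\hat v_\ell=2Jz_\tau$.

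Then $v\le\hat v\le v+e^\tau$. The first case applies at a constant number of levels, each with a constant number of possible values. So there are $O(L)$ *types* $(\tau,\hat v)$.

Enumerate how many vectors of each type the reference choice uses. Each count is at most $Q$, so there are $2^{O(L)}$ possibilities. For each type, select that many arbitrary groups whose drop vector has this type. Let $V$ be the sum of the corresponding rounded vectors, and let $r'$ be $r$ minus the number of selected groups.

In the reference choice, replace every large vector by a keep vector of the same group. By domination and the norm bound, this keep vector is at most $e^\tau$. By (14), the resulting choice uses only keep vectors and small drop vectors, makes at least $r'$ drops, and has sum at most $\beta-V+2\varepsilon z$.

**Small vectors.** Consider the linear relaxation of this last problem. It has one equality for each group, one constraint on the number of drops, and $L$ budget constraints. Every vector in it has $\|\cdot\|_*$-norm at most $\varepsilon$.

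We round it iteratively. Compute a vertex and permanently fix its integral variables. Then delete a budget constraint $\ell$ whose coefficients on the remaining variables sum to at most $4\varepsilon z_\ell$.

Such a constraint exists as long as any budget constraint remains. Suppose otherwise, and let $s$ variables remain. By the norm bound, there are fewer than $s/4$ budget constraints. There are also at most $s/2$ group equalities, since every remaining group has at least two fractional variables. At a vertex, this gives $s<s/4+s/2+1$, so $s\le3$. But then the coefficients of every budget constraint sum to at most $3\varepsilon z_\ell$, a contradiction.

Once all budget constraints are deleted, choose in each fractional group its drop variable if that variable remains, and any remaining variable otherwise. This makes at least $r'$ drops and exceeds each budget by at most $4\varepsilon z_\ell$.

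Finally, switch the groups selected earlier to their large drop vectors. These groups have no small drop vector, so the total number of drops is at least $r$. The sum is at most
$$V+(\beta-V+6\varepsilon z)=\beta+6\varepsilon z .\qquad∎$$
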